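\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathcal{NC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The classifier's bias in neural collapse:\\ a proof by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse describes the geometry that the last-layer features of a classifier acquire late in training. For the unconstrained features model with mean squared error loss, Massion, Makhlouf and Massart explain the effect of the classifier's bias on this geometry through two theorems. For balanced one-hot labels, penalizing the bias moves the class means from a simplex equiangular tight frame towards an orthogonal frame. For arbitrary labels, an unpenalized bias centers the labels, and centered labels need no bias. We prove each theorem from one identity between squared norms, without derivatives, singular value decompositions or convex relaxations. As an application, we determine when the conjecture of these authors on shifted simplex encodings holds.
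\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Class encoding, Sums of squares
\end{IEEEkeywords}

\section{Introduction}

Neural collapse (NC) is a pattern observed in deep classifiers that are trained well past the point where they fit their data \cite{Papyan}. The last-hidden-layer features of each class gather at a single point, and these points, once centered, form a simplex equiangular tight frame (ETF). Much of the theory of NC is set in the \emph{unconstrained features model} (UFM), where the features are free variables \cite{Mixon,Fang}.

For the mean squared error (MSE) loss, the geometry of the minimizers depends on the bias of the final classifier. Using chains of inequalities, the authors of \cite{Tirer} obtained an orthogonal frame (OF) when there is no bias, and a simplex ETF when the bias is not penalized. Massion, Makhlouf and Massart \cite{MMM} account for this difference with two theorems. The \emph{transition theorem} \cite[Thm.~III.1]{MMM} describes the minimizers for balanced one-hot labels and any bias penalty. They quote it from Zhou et al.\ \cite{Zhou}, whose proof thresholds the singular values of the labels shifted by the bias, and then minimizes the resulting spectral function over the bias. The \emph{centering theorem} \cite[Thm.~III.4]{MMM} covers arbitrary labels and class sizes. It is derived in \cite{MMM} from a lemma giving three matrix optimality conditions, followed by an invertibility argument. Its formula for the unpenalized bias had appeared for regression targets with full-rank covariance \cite{Andriopoulos} and for imbalanced one-hot labels \cite{Liu}.

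In this paper, we prove both theorems, in the full generality in which \cite{MMM} states them, by rewriting the objective. For the transition theorem, the objective is a constant plus four squares that can vanish together. Their common zeros give the collapse, the self-duality, the frame and the bias at once, in both regimes. For the centering theorem, Pythagoras' identity replaces the optimality conditions. Like \cite{MMM}, we assume that the feature dimension is at least the number of classes; smaller dimensions are treated in \cite{Zhou}.

Both identities build on known ideas. The first uses the optimal residual as a certificate of global optimality. This idea comes from the nuclear-norm approach to matrix factorization \cite{Srebro,Haeffele}, and was applied to the UFM in \cite[Lemma~C.4]{Zhu} and \cite{Gu}; see also the convex relaxation in \cite{Hong}. Our contribution is to write the certificate, bias included, as a sum of squares in the original variables, so that neither the relaxation nor the recovery of the factors from it is needed. The second identity is the textbook way of separating the intercept in ridge regression.

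Section \ref{sec:prelim} fixes the notation. Section \ref{sec:bias} contains the two proofs, which use no outside result. Section \ref{sec:NC} applies them to a conjecture of \cite{MMM}.

\section{Preliminaries}\label{sec:prelim}

Consider $N$ samples divided into $K$ nonempty classes. The $i$th column of the assignment matrix $C\in\R^{K\times N}$ is the canonical vector $e_k$ when sample $i$ lies in class $k$. An encoding is a matrix $\bar Y\in\R^{K\times K}$, and the corresponding labels are $Y=\bar YC$. One-hot encoding means $\bar Y=I$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius (or Euclidean) norm and inner product.

Fix $d\geqslant K$, $\lambda_W,\lambda_H>0$ and $\lambda_b\geqslant0$. The UFM minimizes
\begin{align}
F_Y(W,H,b)={}&\|WH+b1_N^\top-Y\|^2+N\lambda_W\|W\|^2\nonumber\\
&+N\lambda_H\|H\|^2+N\lambda_b\|b\|^2\label{eq:UFM}
\end{align}
over the weights $W\in\R^{K\times d}$, the features $H\in\R^{d\times N}$ and the bias $b\in\R^K$. This is $2N$ times the objective of \cite{MMM}. The bias-free UFM fixes $b=0$. Minimizers are always global.

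Let $u=1_K/K$ and let $J=u1_K^\top$ be the orthogonal projector onto the span of $1_K$. The data are \emph{balanced} if every class has $n=N/K$ samples. In that case,
\begin{equation}\label{eq:C}
CC^\top=nI,\qquad C1_N=Nu,\qquad JC=u1_N^\top,
\end{equation}
and we set $c=K\sqrt{n\lambda_W\lambda_H}$ and $\kappa=\sqrt{n\lambda_H/\lambda_W}$, so that
\begin{equation}\label{eq:ck}
N\lambda_W=nc/\kappa,\qquad N\lambda_H=c\kappa.
\end{equation}

\begin{definition}[Shifted simplex ETF \cite{MMM}]
A matrix $M=\alpha P(I-\beta J)$, with $P^\top P=I$, $\alpha>0$ and $\beta\in\R$, is a shifted simplex ETF (SSETF) of scale $\alpha$. It is an OF if $\beta=0$ and a simplex ETF if $\beta=1$.
\end{definition}

We use three of the NC properties of \cite{Papyan}.
\begin{itemize}
\item $\NC1$: $H=\bar HC$ for some $\bar H\in\R^{d\times K}$, the matrix of class means.
\item $\NC2$: $\bar H(I-J)$ is a simplex ETF.
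\item $\NC3$: $W^\top$ is a positive multiple of $\bar H$.
\end{itemize}
Since $(I-\beta J)(I-J)=I-J$, property $\NC2$ holds whenever $\bar H$ is an SSETF.

\section{The role of bias: two identities}\label{sec:bias}

\subsection{Balanced data with one-hot labels}

We split the encoding into three parts: $G$ will be fitted by the features, $tJ$ by the bias, and $R$ will remain as the residual.

\begin{lemma}\label{lem:squares}
Let the data be balanced and let $\bar Y=G+tJ+R$, where
\[
G=g(I-J)+sJ,\qquad R=c(I-J)+rJ,
\]
and the scalars satisfy
\begin{equation}\label{eq:cond}
g,s\geqslant0,\qquad 0\leqslant r=\lambda_bt\leqslant c,\qquad (c-r)s=0.
\end{equation}
Then the minimizers of \eqref{eq:UFM} are exactly the triples with
\begin{equation}\label{eq:sol}
WW^\top=\kappa G,\qquad H=W^\top C/\kappa,\qquad b=tu.
\end{equation}
\end{lemma}

\begin{proof}
Put $D=WH-GC+(b-tu)1_N^\top$. By \eqref{eq:C}, we have $WH+b1_N^\top-Y=D-RC$ and $RC1_N=N\lambda_btu$. Up to a constant independent of $(W,H,b)$, the first term of \eqref{eq:UFM} is therefore
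\[
\|D\|^2-2\langle W^\top RC,H\rangle-2N\lambda_b\langle tu,b\rangle.
\]
Add the three penalties, using \eqref{eq:ck}, and complete the squares in $H$ and in $b$. What remains in $W$ alone is
\[
\frac{nc}{\kappa}\|W\|^2-\frac{\|W^\top RC\|^2}{c\kappa}
=\frac{n}{c\kappa}\langle W,(c^2I-R^2)W\rangle.
\]
As $c^2I-R^2=(c^2-r^2)J$, we obtain
\begin{align}
F_Y={}&\mathrm{const}+\|D\|^2+c\kappa\Bigl\|H-\frac{W^\top RC}{c\kappa}\Bigr\|^2\nonumber\\
&+N\lambda_b\|b-tu\|^2+\frac{n(c^2-r^2)}{c\kappa}\|JW\|^2.\label{eq:SOS}
\end{align}
The four terms after the constant are nonnegative. Moreover, \eqref{eq:sol} has solutions, because $G$ is positive semidefinite and $d\geqslant K$. It thus suffices to show that the four terms vanish if and only if \eqref{eq:sol} holds. Note that $cI-R=(c-r)J$, so the fourth term vanishes if and only if $W^\top R=cW^\top$.

Assume \eqref{eq:sol}. Then $\|JW\|^2=\kappa s$, so the fourth term vanishes by \eqref{eq:cond}. The other three then vanish by substitution.

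Conversely, assume that all four terms vanish. The fourth and the second give $H=W^\top C/\kappa$. If $\lambda_b>0$, the third gives $b=tu$. If $\lambda_b=0$, then $r=s=0$ and $JW=0$, so $H1_N=0$ and $GC1_N=0$; now $D1_N=0$ gives $b=tu$ again. Finally, $D=0$ becomes $WW^\top C=\kappa GC$, that is, $WW^\top=\kappa G$.
\end{proof}

\begin{theorem}[Transition theorem \cite{Zhou,MMM}]\label{thm:transition}
Let the data be balanced, $\bar Y=I$ and $c<1$. A triple $(W,H,b)$ minimizes \eqref{eq:UFM} if and only if $H=\bar HC$ and $W^\top=\kappa\bar H$ for some $\bar H\in\R^{d\times K}$, and
\begin{itemize}
\item for $\lambda_b\leqslant c/(1-c)$,
\[
\bar H^\top\bar H=\frac{1-c}{\kappa}(I-J),\qquad b=\frac{u}{1+\lambda_b};
\]
\item for $\lambda_b>c/(1-c)$,
\[
\bar H^\top\bar H=\frac{1-c}{\kappa}\Bigl(I-\frac{c}{\lambda_b(1-c)}J\Bigr),\quad b=\frac{cu}{\lambda_b}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
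Take $g=1-c$ and, in the two respective cases,
\begin{align*}
(s,t,r)&=\Bigl(0,\ \frac1{1+\lambda_b},\ \frac{\lambda_b}{1+\lambda_b}\Bigr),\\
(s,t,r)&=\Bigl(1-c-\frac c{\lambda_b},\ \frac c{\lambda_b},\ c\Bigr).
\end{align*}
Both triples sum to $1$, so $G+tJ+R=I$. The hypothesis on $\lambda_b$ says that $r\leqslant c$ in the first case and that $s>0$ in the second, so \eqref{eq:cond} holds. Apply Lemma \ref{lem:squares} and put $\bar H=W^\top/\kappa$, for which $\bar H^\top\bar H=G/\kappa$.
\end{proof}

The proof also shows where the threshold comes from. In the direction $1_K$, the bias alone leaves a residual $\lambda_b/(1+\lambda_b)$. The features stay centered as long as this residual is at most $c$. Beyond that point they take a share $s>0$ of the labels, and their Gram matrix tends to that of an OF as $\lambda_b\to\infty$.

\subsection{Arbitrary labels and class sizes}

Let $\mu=Y1_N/N$ be the mean label and $Y_c=Y-\mu1_N^\top$. The two parts of \cite[Thm.~III.4]{MMM} concern $\lambda_b=0$ and $\mu=0$. We treat them together.

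\begin{theorem}[Centering theorem \cite{MMM}]\label{thm:centering}
Let $Y\in\R^{K\times N}$ be arbitrary, and assume that $\lambda_b=0$ or $\mu=0$. Then $(W,H,b)$ minimizes \eqref{eq:UFM} if and only if $b=\mu$ and $(W,H)$ minimizes the bias-free UFM with labels $Y_c$.
\end{theorem}

\begin{proof}
Write $H=H_c+h1_N^\top$ with $H_c1_N=0$. Matrices with zero row sums are orthogonal to matrices with equal columns, so Pythagoras' identity gives
\begin{align}
F_Y(W,H,b)={}&F_{Y_c}(W,H_c,0)+N\|Wh+b-\mu\|^2\nonumber\\
&+N^2\lambda_H\|h\|^2+N\lambda_b\|b\|^2.\label{eq:pyth}
\end{align}
Since $\lambda_b\mu=0$, the last three terms all vanish exactly when $h=0$ and $b=\mu$. Minimizing $F_Y$ thus amounts to taking $b=\mu$ and minimizing $F_{Y_c}(W,H,0)$ over all $W$ and all centered $H$. The restriction on $H$ can be dropped: \eqref{eq:pyth}, applied to $Y_c$ with $b=0$, shows that centering an uncentered $H$ strictly lowers $F_{Y_c}(W,H,0)$.
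\end{proof}

\section{Consequences for the NC properties}\label{sec:NC}

The authors of \cite{MMM} conjecture that, for balanced data, the optimal class means form an SSETF exactly when the encoding does. Lemma \ref{lem:squares} already contains one direction, and the other follows from the first-order conditions. Nothing in this section is needed for the two proofs above.

\subsection{Variability collapse ($\NC1$) for every encoding}

We need the following fact, obtained in \cite[Thm.~IV.1]{MMM} from Jensen's inequality. The uniqueness argument below is standard; see, e.g., \cite{Ma} for the cross-entropy loss.

\begin{proposition}\label{prop:NC1}
For any encoding and any class sizes, every minimizer of \eqref{eq:UFM} satisfies $\NC1$.
\end{proposition}

\begin{proof}
Given $W$ and $b$, each feature of class $k$ minimizes the same strictly convex function $x\mapsto\|Wx+b-\bar Ye_k\|^2+N\lambda_H\|x\|^2$. These features are therefore equal.
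\end{proof}

\subsection{SSETF encodings and the simplex structure ($\NC2$)}

Let $K\geqslant2$. By the polar decomposition, a matrix $M$ with $K$ columns and at least $K$ rows is an SSETF of scale $\alpha$ if and only if
\begin{equation}\label{eq:gram}
M^\top M=\alpha^2(I-J)+\rho^2J\quad\text{for some }\rho\geqslant0.
\end{equation}
In that case, $M=P(\alpha(I-J)+\rho J)$ with $P^\top P=I$.

\begin{theorem}\label{thm:conj}
Let the data be balanced, and let $\bar H$ be the matrix of class means of a minimizer of \eqref{eq:UFM}.
\begin{itemize}
\item For $\lambda_b>0$, $\bar H$ is an SSETF if and only if $\bar Y$ is an SSETF of scale $\alpha>c$.
\item For $\lambda_b=0$, the same holds with $\bar Y(I-J)$ in place of $\bar Y$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:centering}, the encoding $\bar Y$ with $\lambda_b=0$ and the encoding $\bar Y(I-J)$ with $\lambda_b=1$ have the same optimal features. We may therefore assume $\lambda_b>0$.

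Let $\bar Y=P(\alpha(I-J)+\rho J)$ with $\alpha>c$, $\rho\geqslant0$ and $P$ orthogonal. As in \cite[Prop.~IV.3]{MMM}, substituting $(PW,Pb)$ for $(W,b)$ reduces the problem to $P=I$. Lemma \ref{lem:squares} then applies with
\[
g=\alpha-c,\qquad t=\min\Bigl\{\frac{\rho}{1+\lambda_b},\frac{c}{\lambda_b}\Bigr\},
\]
$r=\lambda_bt$ and $s=\rho-t-r$. Hence $\bar H^\top\bar H=G/\kappa$, which has the form \eqref{eq:gram}.

Conversely, let $\bar H$ be an SSETF of scale $a$, and put $E=\bar Y-W\bar H-b1_K^\top$. By Proposition \ref{prop:NC1}, \eqref{eq:C} and \eqref{eq:ck}, the vanishing of the gradient of \eqref{eq:UFM} reads
\[
cW=\kappa E\bar H^\top,\qquad E^\top W=c\kappa\bar H^\top,\qquad \lambda_bb=Eu.
\]
It follows that $E^\top E\bar H^\top=c^2\bar H^\top$ and that $\bar Y=ES$, where
\[
S=I+\frac{\kappa}{c}\bar H^\top\bar H+\frac{1}{\lambda_b}J.
\]
The range of $\bar H^\top$ contains the hyperplane $1_K^\perp$. On this hyperplane, $E^\top E$ therefore acts as multiplication by $c^2$, and $S$ as multiplication by $1+\kappa a^2/c$. So $\bar Y^\top\bar Y=SE^\top ES$ acts there as multiplication by $(c+\kappa a^2)^2$. Being symmetric and positive semidefinite, it has the form \eqref{eq:gram} with $\alpha=c+\kappa a^2>c$.
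\end{proof}

The conjecture thus holds for $\lambda_b>0$ once the condition $\alpha>c$ is added. For $\lambda_b=0$ and $c<1$, its ``only if'' part fails. Indeed, $\bar Y=I+e_11_K^\top$ has columns of unequal norms, so it is not an SSETF, yet $\bar Y(I-J)=I-J$. Theorem \ref{thm:conj} also answers the question raised in \cite{MMM} about label smoothing, $\bar Y=(1-\delta)I+\delta J$: for balanced data and $c<1-\delta$, property $\NC2$ holds for every $\lambda_b\geqslant0$.

\section{Conclusion}

In the UFM with MSE loss, the transition from simplex ETFs to OFs can be read off identity \eqref{eq:SOS}, and the centering role of the bias off identity \eqref{eq:pyth}. Together with the first-order conditions, they also determine which encodings give SSETF class means for balanced data.

\end{document}
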